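# Least-Squares Gains Meet Triangular Truncation: Sharp Stability Thresholds for Online Learning below Gain One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov certificates for online Gauss–Newton learning, including the Neural ODE method NODE-CL, require the learning gain $\alpha$ to exceed $\frac12$. Experiments suggest that this condition is an artifact of the proof. We show that smaller gains can diverge on exact, persistently exciting data, and we find the thresholds. A determinant-weighted Lyapunov function gives the exact worst-case growth rate. With $p$ parameters and pure exponential forgetting, the critical gain is $\frac12-\frac1{2p}$, and capping the gain matrix without leakage raises it to $\frac12$. For a fixed data set replayed in arbitrary orders, the critical amount of forgetting per epoch is asymptotic to $2\pi\arccos\!\big(-\tfrac{\alpha}{1-\alpha}\big)/\log p$, and orthonormal Fourier features attain this constant. The instability occurs in NODE-CL itself, with its projection and admission rule in place.

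## 1 Introduction

A small learning rate is usually regarded as safe, and for a gradient flow with a fixed preconditioner on exact linear data it is. Least-squares adaptation uses a preconditioner that moves with the data. This motion adds a positive term to the Lyapunov derivative, which the gradient term cancels when the learning gain satisfies $\alpha\ge\frac12$. Patil (2026) accordingly certifies NODE-CL and its drift-window counterpart for $\alpha>\frac12$. That work observes no instability at smaller gains in an ablation and concludes that the condition is not necessary.

This paper asks how far the gain can actually be lowered. We answer the question for arbitrary data, for multisine data, and for data replayed in epochs. The mechanism of instability is the same throughout. Multiplying the information in one direction by $K$ shrinks the error in that direction by $K^{-\alpha}$, so the error measured in the information metric grows by $K^{1/2-\alpha}$. Noncommuting updates pass this growth from one direction to the next, and it compounds faster than forgetting removes it.

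**Contributions.** First, the exact worst-case exponent of the NODE-CL gain law below $\frac12$, as a function of dimension, gain, cap, and leakage, with a matching certificate (Theorem 1). Second, a sharp threshold for replayed data (Theorem 2): slow forgetting restores stability, but it must be slower than an explicit constant times $1/\log p$ per epoch. Third, the exact critical gain for multisines and a realization of the instability in the complete algorithm (Propositions 2 and 4).

**Related work.** At $\alpha=1$ the update is recursive least squares. Its stability under excitation is classical (Johnstone et al., 1982), and Lai and Bernstein (2023) cover a broad family of forgetting rules, including a discrete analogue of the cap. In online natural gradient, $\alpha$ is the ratio of the learning rate to the averaging rate of the Fisher matrix, and Ollivier (2018) identifies the ratio one with a Kalman filter. Sufficient conditions of the one-half type appear in Costa (2020) and Patil (2026), and parallel the gain margin of optimal regulators (Safonov and Athans, 1977). We know of no earlier exact threshold for these adaptive laws below $\frac12$. Reddi et al. (2018) show that the moving average in Adam can prevent convergence when samples have conflicting gradients. Here all samples share a minimizer, and the preconditioner does not depend on the residual.

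Several tools are borrowed. Log-determinant potentials are standard in least-squares analysis (Lai and Wei, 1982). The argument for multisines is the secant criterion (Thron, 1991; Sontag, 2006). Triangular factorization and the bound in Lemma 2 belong to the theory of Volterra operators (Gohberg and Krein, 1970). Triangular truncation also produces logarithmic factors in convergence bounds for Kaczmarz iterations (Oswald and Zhou, 2015). Our new step is to bound the angle of the orthogonal part of the triangular factor, which yields a stability boundary with the exact constant. Section 2 sets up the problem, Section 3 states the thresholds, and Section 4 gives examples.

## 2 Problem Formulation

Consider the adaptation law of Patil (2026) for $\hat\theta\in\mathbb R^p$, $p\ge2$:

$$
\dot{\hat\theta}=\mathrm{proj}_\Gamma(\hat\theta,\ \alpha\Xi-k_\sigma\hat\theta),\qquad
\dot\Gamma=\beta\,\Gamma(I-\Gamma/\bar\lambda)-\varsigma\,\Gamma\Psi\Gamma. \tag{1}
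$$

Here $\Xi$ is the negative gradient of the current loss and $\Psi$ is its Gauss–Newton matrix, called the regressor. The constants are the learning gain $\alpha>0$, the forgetting rate $\beta>0$, the leakage $k_\sigma\ge0$, the cap $\bar\lambda$, and the floor $\underline\lambda\in(0,\bar\lambda/2)$. The gate is $\varsigma\triangleq\min\{1,\lambda_{\min}(\Gamma)/\underline\lambda-1\}$.

Let $\theta^*$ be the ideal parameter, lying in a closed ball $\Theta$, and let $\tilde\theta\triangleq\theta^*-\hat\theta$. We use the following facts from Patil (2026, Appendices C and D). The bounds $\underline\lambda I\preceq\Gamma\preceq\bar\lambda I$, assumed at $t=0$, hold for all time. The projection is locally Lipschitz, keeps $\hat\theta$ in a slightly larger ball, equals $\Gamma y$ on $\Theta$, and satisfies

$$
\tilde\theta^\top\Gamma^{-1}\mathrm{proj}_\Gamma(\hat\theta,y)\ge\tilde\theta^\top y. \tag{2}
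$$

**Assumption 1.** The regressor $\Psi(t)$ is symmetric, positive semi-definite, bounded, and piecewise continuous.

The regressor is *persistently exciting* (PE) if $\int_t^{t+T}\Psi\succeq\varphi I$ for some $T,\varphi>0$ and all $t$.

Write $\Xi=\Psi\tilde\theta+\eta$. The perturbation $\eta$ vanishes when the data are exact and the prediction is affine in the parameters. In that case, with $P\triangleq\Gamma^{-1}$ and $\epsilon\triangleq1/\bar\lambda$, the difference $z$ of any two estimates that remain in $\Theta$ satisfies

$$
\dot z=-P^{-1}(\alpha\Psi+k_\sigma I)z,\qquad \dot P=-\beta(P-\epsilon I)+\varsigma\Psi. \tag{3}
$$

So does $\tilde\theta$ itself if $k_\sigma\theta^*=0$. The *ungated law* is (3) with $\varsigma\equiv1$. The *plain law* has in addition $\epsilon=k_\sigma=0$, and is invariant under linear changes of parameter coordinates. Given the transition matrix $M(t)$ of $z$ from time $0$, define the exponent

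$$
\Lambda(\Psi)\triangleq\limsup_{t\to\infty}t^{-1}\log\|M(t)\|.
$$

For $\alpha\ge\frac12$ the function $z^\top Pz$ is nonincreasing. The objective is to decide when $\Lambda$ can be positive for $0<\alpha<\frac12$, which is the range of $\alpha$ in all numbered results. We write

$$
\delta\triangleq\tfrac12-\alpha,\qquad \ell\triangleq k_\sigma\bar\lambda/\beta,\qquad \kappa\triangleq\bar\lambda/\underline\lambda .
$$

## 3 Analysis: From Arbitrary Streams to Replayed Data

The analysis has three stages. The first allows every regressor. The second treats multisines, for which the error system can be solved. The third treats replayed data and takes its extremal example from the second.

### 3.1 Stage I: arbitrary regressors

The positive term in the derivative of $\tilde\theta^\top\Gamma^{-1}\tilde\theta$ can be charged to the decrease of $\det\Gamma$. This suggests the Lyapunov function

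$$
V_\alpha\triangleq(\det\Gamma)^{1-2\alpha}\,\tilde\theta^\top\Gamma^{-1}\tilde\theta, \tag{4}
$$

which turns out to give the exact rate.

**Theorem 1.** *Let*

$$
\Lambda^*\triangleq\beta\Big[(p-1)\big(\tfrac12-\alpha\big)-\min\{\alpha,\ell\}\Big]. \tag{5}
$$

*(i) For every regressor and every floor, solutions of (1) satisfy*

$$
\|\tilde\theta(t)\|\le\kappa^{p\delta+1/2}e^{\Lambda^*t}\|\tilde\theta(0)\|+\kappa^{p\delta}\bar\lambda\int_0^te^{\Lambda^*(t-s)}\|k_\sigma\theta^*-\alpha\eta(s)\|\,ds, \tag{6}
$$

*and (3) has $\Lambda(\Psi)\le\Lambda^*$.*

*(ii) For every $\Lambda'<\Lambda^*$ and every $\Gamma(0)$, there is a periodic regressor with $\Psi(t)\succeq\varphi I$, $\varphi>0$, such that $\Lambda(\Psi)>\Lambda'$ for all sufficiently small floors.*

*(iii) For the plain law, the supremum of $\Lambda$ over PE regressors is $\beta[p(\frac12-\alpha)-\frac12]$.*

The proof is in Appendix B. The rate (5) changes sign at

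$$
\alpha_c=\frac12-\min\Big\{\frac1{2p},\ \frac{k_\sigma\bar\lambda}{\beta(p-1)}\Big\}. \tag{7}
$$

For $\alpha>\alpha_c$, inequality (6) is an input-to-state bound that needs no excitation. It allows any $\eta$, so it also applies to nonlinear networks, and its prefactor $\kappa^{p\delta+1/2}$ is at most $\kappa$.

The plain law has critical gain $\frac12-\frac1{2p}$, so a cap with little leakage makes the threshold worse. The reason is that the error can wait in a capped direction, where forgetting no longer reduces it. Large leakage restores the plain threshold but does not improve it.

Part (ii) lets the floor be small. When leakage is weak, no choice of floor helps.

**Proposition 1.** *Let $p\ge3$, and fix any $\alpha<\frac12$, forgetting rate, cap, and floor. There are $k_0,\varphi>0$ and a periodic regressor with $\Psi(t)\succeq\varphi I$ such that $\Lambda(\Psi)>0$ for all $k_\sigma\in[0,k_0]$ and all admissible $\Gamma(0)$.*

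The proof is in Appendix C. Both constructions use bursts of data. Section 3.2 shows that sinusoids can also destabilize the law.

### 3.2 Stage II: multisine regressors

A *multisine* is a regressor $\Psi=\phi\phi^\top$ with $\phi(t)=e^{At}c$, where $A$ is real skew-symmetric and $(A,c)$ is controllable. The eigenvalues $i\omega_1,\dots,i\omega_p$ of $A$ are then distinct. The standard example consists of pairs $(\cos\omega t,\sin\omega t)$, together with a constant if $p$ is odd.

**Proposition 2.** *For the plain law and a multisine, $\Lambda$ is the largest real part of a root of*

$$
\chi(s)\triangleq(1-\alpha)q(s)+\alpha q(s+\beta),\qquad q(s)\triangleq\prod_{k=1}^p(s-i\omega_k). \tag{8}
$$

*Every multisine has $\Lambda<0$ if*

$$
\alpha\ge\frac{\cos^p(\pi/p)}{1+\cos^p(\pi/p)}=\frac12-\frac{\pi^2}{8p}+O(p^{-2}). \tag{9}
$$

*If (9) fails, every multisine with sufficiently small frequencies has $\Lambda>0$.*

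The proof is in Appendix D. These unstable signals vary slowly compared with the memory $1/\beta$. Section 3.3 considers the opposite regime, in which the gain matrix averages over many passes through the data.

### 3.3 Stage III: replayed data

An *epoch regressor* of length $\tau$ satisfies $\int_{k\tau}^{(k+1)\tau}\Psi=\Sigma$ for all $k\ge0$ and a fixed $\Sigma\succ0$. This covers periodic PE signals and any full-rank data set replayed once per epoch, in an order that may change between epochs. Let $b\triangleq\beta\tau$ denote the forgetting per epoch.

For small $b$ the gain matrix is eventually constant up to a relative error $O(b)$, uniformly in $p$. One might therefore expect stability below a dimension-free value of $b$. The relevant quantity is instead the angle $\vartheta$ in the following inequality, which applies to the plain law through $Q(t)=e^{\beta t}P(t)$.

**Proposition 3.** *Let $Q(0)=I$, let $\dot Q$ satisfy Assumption 1 on $[0,\tau]$, and let $\dot z=-\alpha Q^{-1}\dot Qz$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $Q(\tau)$, and suppose that*

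$$
\vartheta\triangleq\frac1\pi\sum_{j=1}^p\frac{\log\lambda_j}{2j-1}\le\pi .
$$

*Then, with $\mathcal E\triangleq\int_0^\tau z^\top\dot Qz\,dt$,*

$$
z(0)^\top Q(\tau)^{1/2}z(0)-z(\tau)^\top Q(\tau)^{1/2}z(\tau)\ \ge\ 2\alpha\big[\alpha+(1-\alpha)\cos\vartheta\big]\mathcal E. \tag{10}
$$

*Moreover, $\mathcal E\ge\lambda_1^{-1}(\lambda_p-1)\|z(0)\|^2$.*

The proof is in Appendix E. The angle depends only on the endpoint of $Q$, and not on the path that reaches it. The bracket in (10) is positive exactly when $\vartheta$ is smaller than

$$
\vartheta_\alpha\triangleq\arccos\Big(-\frac{\alpha}{1-\alpha}\Big)\in\Big(\frac\pi2,\pi\Big).
$$

Our main result shows that this angle gives the true stability boundary in high dimension.

**Theorem 2.** *Consider the plain law. For every $\xi\in(0,1)$ there is $p_0=p_0(\alpha,\xi)$ such that (i) and (ii) hold for $p\ge p_0$.*

*(i) If $b\le(1-\xi)\,2\pi\vartheta_\alpha/\log p$, every epoch regressor has $\Lambda<0$.*

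*(ii) If $b\ge(1+\xi)\,2\pi\vartheta_\alpha/\log p$, some $\tau$-periodic PE regressor has $\Lambda>0$.*

*(iii) In every dimension, every $\tau$-periodic PE regressor has $\Lambda<0$ provided that $b\,h_p<\pi\vartheta_\alpha$, where $h_p\triangleq\sum_{j=1}^p(2j-1)^{-1}$.*

The proof is in Appendix F. The example in (ii) consists of Fourier features along a circle traversed at constant speed. These features can be taken orthonormal, and the periodic gain then has condition number at most $e^b$. Thus every $\alpha<\frac12$ is unstable in high dimension, even with perfectly conditioned data and an almost constant gain matrix.

The theorem extends to capped laws as follows. Part (ii) persists for any cap and leakage once $\Psi$ is multiplied by a large constant and the floor is small, by the scaling argument in Appendix B. Parts (i) and (iii) hold for the ungated law with $k_\sigma=\alpha\beta/\bar\lambda$, because (3) is then the plain law with regressor $\Psi+\beta\epsilon I$. Section 4 turns to concrete systems.

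## 4 Examples

### 4.1 The complete NODE-CL algorithm

NODE-CL stores trajectory segments of length $T_s$ and rolls the model out from their initial states. With one stored segment, rollout error $e$, and parameter sensitivity $S$, it runs (1) with $\Xi=-\int S^\top e$ and $\Psi=\int S^\top S$. A new segment replaces the stored one only if it increases the smallest singular value of the terminal sensitivity. This rule does not prevent the instability.

**Proposition 4.** *Take gains for which Theorem 1(ii) or Proposition 1 supplies a regressor with $\Lambda>0$, and take any $\theta^*\in\Theta$. There are a smooth model $\Phi$, a bounded input and trajectory of the plant $\ddot x=\Phi(x,\theta^*)+u$ in $\mathbb R^{p+1}$, and $T_s,\varphi>0$ with the following property. NODE-CL with exact measurements, one stored segment, and admission checks every $2T_s$ has $\Psi(t)\succeq\varphi I$ at all times. Yet for almost every initial estimate, $\hat\theta(t)$ lies outside $\Theta$ at arbitrarily large times.*

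The proof is in Appendix G.

### 4.2 Closed-form cases

**A driven oscillator.** Identify $\ddot x=\theta_1+\theta_2x+\theta_3\dot x+u$ along $x=\cos\omega t$, using exact accelerations and the plain law. Up to a linear change of coordinates the regressor is a multisine, and (8) becomes

$$
s^3+3\alpha\beta s^2+(\omega^2+3\alpha\beta^2)s+\alpha\beta(\beta^2+\omega^2).
$$

By the Routh criterion, $\Lambda>0$ exactly when $\alpha<(1-2\omega^2/\beta^2)/9$. For $\beta=2$ and $\omega=1$, every gain below $1/18$ is unstable. Lemma 1 shows that the instability survives averaging over a sufficiently short sliding window.

**Critical gains.** The table evaluates Theorem 1 and Proposition 2.

| Law and data | $p=2$ | $p=3$ | $p=4$ | $p=6$ |
|---|---|---|---|---|
| Plain law, multisines | $0$ | $1/9$ | $1/5$ | $27/91$ |
| Plain law, all PE regressors | $1/4$ | $1/3$ | $3/8$ | $5/12$ |
| Cap without leakage, all regressors and floors | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

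The pendulum benchmark of Patil (2026) has $p=73$, $\beta=0.3$, and $k_\sigma\bar\lambda=10^{-3}$. For these values the floor-independent threshold (7) is $\frac12-\frac1{21600}$. The gain $\alpha=2$ used in that benchmark lies well above it.

## 5 Conclusion

The condition $\alpha>\frac12$ is nearly necessary in the worst case, and (7) gives the exact slack in any guarantee that is independent of the floor. Smaller gains are safe on replayed data when the forgetting per epoch is below a threshold asymptotic to $2\pi\vartheta_\alpha/\log p$. All results concern continuous time. We have not determined the exact exponent at a fixed floor, or the replay threshold for a capped law with arbitrary leakage.

### Reproducibility statement

No simulations are used. Appendices A to G prove all numbered results, and the values in Section 4.2 follow from the displayed formulas.

### AI use statement

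The results and text were produced by an AI system. The proofs have not been machine-checked.

## A Perturbation Lemma

This appendix collects the continuity facts used below. Call $\tilde\Psi$ *$\xi$-close* to $\Psi$ if $\|\int_s^t(\tilde\Psi-\Psi)\|\le\xi$ whenever $0\le t-s\le1$. Limits $\xi\to0$ are taken with a fixed bound on $\|\tilde\Psi\|$. Let $\rho$ denote the spectral radius.

**Lemma 1.** *(a) On bounded intervals, solutions of (3) depend continuously on the initial data, on $k_\sigma$, and on $\Psi$ in this sense.*

*(b) If $\rho(M)>0$, the exponential growth rate of any product $M_k\cdots M_1$ tends to $\log\rho(M)$ as $\sup_j\|M_j-M\|\to0$.*

*(c) For the ungated law with a $\tau$-periodic PE regressor, the equation for $P$ has a unique periodic solution, which is positive definite. If $M$ is the transition matrix of $z$ over one period of that solution, then $\Lambda(\Psi)=\tau^{-1}\log\rho(M)$ for every $P(0)\succ0$. Moreover, $\Lambda(\tilde\Psi)\to\Lambda(\Psi)$ as $\xi\to0$.*

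*Proof.* (a) The right-hand side of (3) is affine in $\Psi$, with locally Lipschitz coefficients. Along the reference solution these coefficients are Lipschitz in time. Integration by parts bounds the contribution of $\tilde\Psi-\Psi$ by $O(\xi)$, and the Gronwall inequality applies.

(b) Split $\mathbb R^p=E_1\oplus E_2$ into the spectral subspaces for eigenvalues of modulus $\rho=\rho(M)$ and of smaller modulus. For small $a>0$, choose norms such that $(\rho-a)|v|\le|Mv|\le(\rho+a)|v|$ on $E_1$ and $|Mv|\le(\rho-2a)|v|$ on $E_2$. Use the maximum of these norms on $\mathbb R^p$. Matrices near $M$ have norm at most $\rho+2a$, preserve the cone $|v_2|\le|v_1|$, and multiply norms in that cone by at least $\rho-2a$.

(c) The periodic solution is $\epsilon I+\int_0^\infty e^{-\beta s}\Psi(t-s)\,ds$. Any other solution differs from it by $O(e^{-\beta t})$, and replacing $\Psi$ by $\tilde\Psi$ changes $P$ by $O(\xi)$ uniformly in time. Apply (a) and (b) to the late periods. The finitely many early transition matrices are invertible and do not affect $\Lambda$. $\blacksquare$

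## B Proof of the Exact Worst-Case Exponent

This appendix proves Theorem 1.

**Upper bound.** Let $V=\tilde\theta^\top P\tilde\theta$ and $w=k_\sigma\theta^*-\alpha\eta$. By (2) and the equation for $P$,

$$
\dot V\le-\beta V+\beta(1-2\ell)\epsilon\|\tilde\theta\|^2+(\varsigma-2\alpha)\tilde\theta^\top\Psi\tilde\theta+2\tilde\theta^\top w.
$$

Since $0\le\varsigma\le1$, we have $\varsigma-2\alpha\le2\delta\varsigma$. Also $\tilde\theta^\top\Psi\tilde\theta\le V\operatorname{tr}(\Gamma\Psi)$, and

$$
\frac d{dt}\log\det\Gamma=\beta(p-\epsilon\operatorname{tr}\Gamma)-\varsigma\operatorname{tr}(\Gamma\Psi).
$$

Hence the terms in $\operatorname{tr}(\Gamma\Psi)$ cancel in the bound for the derivative of (4). Put $g=\epsilon\|\tilde\theta\|^2/V$, with $g=0$ if $V=0$. Then $0\le g\le\min\{1,\epsilon\operatorname{tr}\Gamma\}$, so

$$
\begin{aligned}
\dot V_\alpha&\le\beta\big[2p\delta-1+2(\alpha-\ell)g\big]V_\alpha+2(\det\Gamma)^{2\delta}\tilde\theta^\top w\\
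&\le2\Lambda^*V_\alpha+2\bar\lambda^{p\delta+1/2}\|w\|\sqrt{V_\alpha}.
\end{aligned}
$$

The comparison lemma and the bounds

$$
\underline\lambda^{p\delta}\bar\lambda^{-1/2}\|\tilde\theta\|\le\sqrt{V_\alpha}\le\bar\lambda^{p\delta}\underline\lambda^{-1/2}\|\tilde\theta\|
$$

give (6). The same computation with $w=0$ applies to (3). For the plain law it gives $\dot V_\alpha\le\beta(2p\delta-1)V_\alpha$. A bounded PE regressor keeps $P$ and $P^{-1}$ bounded, so the upper bound in (iii) follows.

**Bursts.** A burst with profile $\Pi(s)\succeq0$, $0\le s\le S$, is the input $\Psi(t)=\Pi(t/h)/h$ on $[0,hS]$. In the variable $s=t/h$, system (3) reads

$$
P'=\varsigma\Pi-h\beta(P-\epsilon I),\qquad z'=-P^{-1}(\alpha\Pi+hk_\sigma I)z. \tag{11}
$$

Solutions are continuous in $h\ge0$. We call the case $h=0$ an *ideal burst*.

Consider the ungated law. An ideal burst can move $P$ along a straight segment from $P_1$ to any $P_2\succeq P_1$. The matrices $P^{-1}P'$ commute along this segment, so $z$ is multiplied by $(P_2^{-1}P_1)^\alpha$. We use two operations that take diagonal $P$ to diagonal $P$, and describe their effect on $y=P^{1/2}z$.

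A *pump* multiplies $P_{ii}$ by a factor $K\ge1$. It multiplies $y_i$ by $K^\delta$ and fixes the other coordinates.

A *mixer* is built from the two-segment path

$$
I_2\ \to\ C=\begin{pmatrix}2&a\\a&2\end{pmatrix}\ \to\ D=\begin{pmatrix}4&0\\0&8\end{pmatrix},
$$

which is increasing for $|a|<1$. Its transition matrix is $N=(D^{-1}C)^\alpha C^{-\alpha}$. To first order in $a$, the $(2,1)$ entries of the two factors are $\frac a2(2^{-\alpha}-4^{-\alpha})$ and $-\frac a2\alpha2^{-\alpha}$. Therefore

$$
N_{21}=\tfrac a2\,8^{-\alpha}(2^\alpha-1-\alpha)+O(a^2).
$$

Since $2^\alpha<1+\alpha$, we can fix $a$ with $N_{21}\ne0$. To mix coordinate $i$ into coordinate $j$, apply this path to the ordered pair $(i,j)$, multiplied on both sides by the square root of the current diagonal block of $P$. This multiplies $P_{ii}$ by $4$ and $P_{jj}$ by $8$. It acts on $(y_i,y_j)$ by $D^{1/2}N$, regardless of the current diagonal $P$. Let $N_i$ be the resulting $p\times p$ matrix for $j=i+1$, with indices modulo $p$. Then $(N_i)_{i+1,i}\ne0$.

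**The cycle.** Rescale $P$, $\Psi$, and $k_\sigma$ so that $\epsilon=1$ for the capped law; the plain law has $\epsilon=0$. Start from $P=2I$ and let $K>32$. Mix $p$ into $1$. Then, for $i=1,\dots,p-1$, pump $i$ by $K/32$ and mix $i$ into $i+1$. Each coordinate has entered two mixers, so now $P=2\operatorname{diag}(K,\dots,K,32)$. We return to $2I$ in one of two ways, each acting on $y$ by a diagonal matrix $F_K$.

*Plain law.* Pump $p$ by $K/32$, then set $\Psi=0$ for a time $\tau_K=\beta^{-1}\log K$. This gives $F_K=K^{-1/2}\operatorname{diag}(1,\dots,1,(K/32)^\delta)$. Put $\nu=\alpha$.

*Capped law with $\ell<\alpha$.* Set $\Psi=0$ for a time $\tau_K=\beta^{-1}\log(2K-1)$. A diagonal entry $1+c$ of $P$ decays to $1+ce^{-\beta\tau_K}$, and the corresponding coordinate of $z$ is multiplied by

$$
\exp\Big(-\int_0^{\tau_K}\frac{\ell\beta\,dt}{1+ce^{-\beta t}}\Big)=\Big(\frac{2K-1+c}{1+c}\Big)^{-\ell}.
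$$

The first $p-1$ entries of $P$ return to $2$. The last becomes $1+63/(2K-1)$, and we pump it back to $2$. The first $p-1$ entries of $F_K$ are at most $K^{-1/2}$, and the last is asymptotic to a positive multiple of $K^{-\ell}$. Put $\nu=\ell$.

In both cases $K^\nu F_K$ tends to a positive multiple of $e_pe_p^\top$ as $K\to\infty$. The transition matrix $Y_K$ of the cycle therefore satisfies

$$
K^{\nu-(p-1)\delta}\,Y_K\ \to\ c_0\,e_pe_p^\top N_{p-1}e_{p-1}e_{p-1}^\top\cdots N_1e_1e_1^\top N_p,\qquad c_0>0.
$$

The limit has trace $c_0\prod_i(N_i)_{i+1,i}\ne0$. Since $\rho(Y_K)\ge|\operatorname{tr}Y_K|/p$,

$$
\liminf_{K\to\infty}\tau_K^{-1}\log\rho(Y_K)\ge\beta[(p-1)\delta-\nu].
$$

**Bounded regressors.** Fix a large $K$, replace the ideal bursts by bursts with small $h>0$, and repeat the cycle periodically. The period map of $P$ is affine, with a scalar linear part at most $e^{-\beta\tau_K}<1$. Its fixed point is thus continuous at $h=0$, and so is the transition matrix of $z$. By Lemma 1(c), the exponent is arbitrarily close to that of the ideal cycle, and remains so after adding a small $\varphi I$ to $\Psi$. This proves (iii), and it proves (ii) for the ungated law when $\ell<\alpha$.

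If $\ell\ge\alpha$, multiply a regressor constructed for the plain law by a constant $c$. Then $(z,P/c)$ obeys the ungated law with the original regressor and parameters $\epsilon/c$ and $k_\sigma/c$. As $c\to\infty$, its periodic solution and transition matrix converge to those of the plain law, whose supremal exponent equals $\Lambda^*$ in this case.

Finally, $P$ is bounded in each example. For all sufficiently small floors we have $\Gamma\succeq3\underline\lambda I$, so the gate equals one throughout. $\blacksquare$

## C Proof of Instability for Every Cap and Floor

This appendix proves Proposition 1. Normalize $\epsilon=1$, so that $I\preceq P\preceq\kappa I$ with $\kappa>2$. The gate equals one for $\lambda_{\max}(P)\le\kappa/2$ and vanishes exactly at $\lambda_{\max}(P)=\kappa$. Fix $K\in(1,\kappa/2)$ and an integer $m$ so large that

$$
\mu\triangleq K^\delta\cos^m(\pi/2m)>1.
$$

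Take $k_\sigma=0$ and apply the following ideal bursts, starting from $P=I$.

1. Pump coordinate $1$ by $K$. The gate stays equal to one.
2. Apply $\Pi=\sum_{j\ge3}e_je_j^\top$ for a duration $S$. As $S\to\infty$, the matrix $P$ tends to $P_\circ=\operatorname{diag}(K,1,\kappa,\dots,\kappa)$. The coordinates $z_3,\dots,z_p$ decay at a rate of at least $\alpha/\kappa$.
3. For $k=0,\dots,m$, put $v_k=\cos(k\pi/2m)e_1+\sin(k\pi/2m)e_2$, and apply $\Pi=P_\circ^{1/2}(I-v_kv_k^\top)P_\circ^{1/2}$ for a duration $S'$.

If step 3 starts at $P_\circ$, the gate is closed and $P$ does not move. Its $k$th part then multiplies $y=P_\circ^{1/2}z$ by $v_kv_k^\top+e^{-\alpha S'}(I-v_kv_k^\top)$. As $S'\to\infty$, the product of these matrices tends to $\cos^m(\pi/2m)\,e_2e_1^\top$. Step 1 gave $y_1=K^\delta z_1(0)$, and $y_2=z_2$ at $P_\circ$. The limiting transition matrix of $z$ over the three steps is therefore $\mu e_2e_1^\top$.

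Choose $S'$ large, then $S$ large, then $h>0$ small. By continuity of (11), the transition matrix is as close as desired to $\mu e_2e_1^\top$ for all initial $P$ in a relative neighborhood $\mathcal N$ of $I$. Next set $\Psi=0$ long enough to bring every admissible $P$ into the relative interior of $\mathcal N$. This leaves $z$ unchanged. Repeat the construction with coordinates $1$ and $2$ exchanged, and extend it periodically.

After the first period, every period starts in $\mathcal N$ and has a transition matrix close to $\mu^2e_1e_1^\top$. Lemma 1(b) gives $\Lambda>0$. By Lemma 1(a), the same holds for small $k_\sigma$ and for all regressors sufficiently close to this one, including $\Psi+\varphi I$. $\blacksquare$

## D Proof of the Multisine Threshold

This appendix proves Proposition 2. Controllability makes

$$
P_0=\int_0^\infty e^{-\beta s}e^{-As}cc^\top e^{As}\,ds
$$

positive definite. We have $P(t)=e^{At}P_0e^{-At}+O(e^{-\beta t})$ and $AP_0-P_0A=-\beta P_0+cc^\top$. The coefficient matrix of the equation for $e^{-At}z$ thus converges to $-A-\alpha P_0^{-1}cc^\top$. By Lemma 1(b), $\Lambda$ is the largest real part of an eigenvalue of this limit.

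The characteristic polynomial of the limit is affine in $\alpha$, since the perturbation has rank one. At $\alpha=0$ it equals $q(s)$. At $\alpha=1$ it equals $q(s+\beta)$, because

$$
A+P_0^{-1}cc^\top=P_0^{-1}(A+\beta I)P_0 .
$$

This proves (8).

Suppose $\chi(s)=0$ with $\operatorname{Re}s\ge0$. Then $q(s+\beta)\ne0$, so $q(s)\ne0$. The numbers $u_k=1+\beta/(s-i\omega_k)$ are distinct, have real parts at least one, and have product $-(1-\alpha)/\alpha$. Their arguments $\gamma_k\in(-\frac\pi2,\frac\pi2)$ sum to an odd multiple of $\pi$, which is impossible for $p=2$. For $p\ge3$, convexity and monotonicity of $\log\sec$ on $[0,\frac\pi2)$ give

$$
\frac{1-\alpha}\alpha=\prod_k|u_k|\ge\prod_k\sec|\gamma_k|\ge\sec^p(\pi/p).
$$

Equality throughout would force all $u_k$ to coincide. Hence $(1-\alpha)/\alpha>\sec^p(\pi/p)$, and (9) fails.

Conversely, as the frequencies tend to zero, $\chi$ tends to $(1-\alpha)s^p+\alpha(s+\beta)^p$. This polynomial has the root

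$$
\frac{\beta}{((1-\alpha)/\alpha)^{1/p}e^{i\pi/p}-1},
$$

whose real part is positive when (9) fails. Continuity of roots completes the proof. $\blacksquare$

## E Triangular Truncation and Proof of the Angle Inequality

This appendix proves Proposition 3. Let $\mathcal H=L^2([0,\tau];\mathbb R^p)$. We first state the classical bound that we need (see Gohberg and Krein, 1970) and include a proof.

**Lemma 2.** *Let $Z\succeq0$ be an operator on $\mathcal H$ of rank at most $p$, with kernel $Z(t,s)$ and leading eigenvalues $\mu_1\ge\dots\ge\mu_p\ge0$. The operator $J$ with kernel $\operatorname{sgn}(t-s)Z(t,s)$ satisfies*

$$
\|J\|\le\frac2\pi\sum_{j=1}^p\frac{\mu_j}{2j-1}.
$$

*Proof.* Complexify $\mathcal H$. Since $J$ is skew-adjoint, it suffices to bound $|\langle f,Jf\rangle|$ for unit $f$. Write $Z=\sum_j\mu_ju_ju_j^*$ with orthonormal $u_j$. Then

$$
\langle f,Jf\rangle=-\sum_j\mu_j\langle u_j,\mathcal Au_j\rangle,
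$$

where $\mathcal A$ has kernel $\operatorname{sgn}(t-s)f(t)f(s)^*$.

Put $\sigma(t)=\int_0^t\|f\|^2$. The map $(Wg)(t)=f(t)g(\sigma(t))$ is an isometry from $L^2[0,1]$ into $\mathcal H$. We have $\mathcal A=W\mathcal SW^*$, where $\mathcal S$ has kernel $\operatorname{sgn}(\sigma-\sigma')$ on $[0,1]^2$. The functions $e^{i\pi k\sigma}$ with $k$ odd form an orthonormal basis of eigenfunctions of $\mathcal S$, with eigenvalues $2/(i\pi k)$. The nonzero eigenvalues of the self-adjoint operator $i\mathcal A$ are therefore $\pm2/(\pi(2j-1))$, $j\ge1$.

By Ky Fan's maximum principle, applied to $\pm i\mathcal A$,

$$
\Big|\sum_{j\le m}\langle u_j,\mathcal Au_j\rangle\Big|\le\frac2\pi\sum_{j\le m}\frac1{2j-1}\qquad(1\le m\le p).
$$

Multiply by $\mu_m-\mu_{m+1}$, with $\mu_{p+1}=0$, and sum over $m$. $\blacksquare$

*Proof of Proposition 3.* Let $\psi=\dot Q^{1/2}$, and define $B:\mathbb R^p\to\mathcal H$ by $(Bx)(t)=\psi(t)x$. Then $B^*B=Q(\tau)-I$.

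**Step 1: factorization.** For $\gamma\in[0,1]$ define

$$
Q_\gamma(t)=I+\gamma(Q(t)-I),\qquad (L_\gamma f)(t)=\gamma\psi(t)\int_0^tQ_\gamma(s)^{-1}\psi(s)f(s)\,ds,
$$

and let $D_\gamma=I+L_\gamma$. The Volterra series shows that $D_\gamma$ is invertible and that $D_\gamma^{-1}-I$ has a bounded kernel supported on $s\le t$.

The kernel of $L_\gamma+L_\gamma^*$ is $\gamma\psi(t)Q_\gamma(t\wedge s)^{-1}\psi(s)$. Since $\frac d{dt}Q_\gamma^{-1}=-\gamma Q_\gamma^{-1}\psi^2Q_\gamma^{-1}$, the kernel of $L_\gamma L_\gamma^*$ is $\gamma\psi(t)[I-Q_\gamma(t\wedge s)^{-1}]\psi(s)$. Adding these gives $D_\gamma D_\gamma^*=I+\gamma BB^*$. Hence

$$
D_\gamma=R_\gamma U_\gamma,\qquad R_\gamma=(I+\gamma BB^*)^{1/2},
$$

with $U_\gamma$ orthogonal and $U_0=I$. All three families are smooth in $\gamma$ in operator norm.

**Step 2: the angle of $U_1$.** Let primes denote derivatives in $\gamma$. Then

$$
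D_\gamma^{-1}D_\gamma'=Z_\gamma+U_\gamma^*U_\gamma',\qquad Z_\gamma=\tfrac12U_\gamma^*BB^*(I+\gamma BB^*)^{-1}U_\gamma .
$$

The operator $U_\gamma^*U_\gamma'$ is skew-adjoint. The operator $Z_\gamma$ is positive semi-definite of rank at most $p$, with ordered eigenvalues

$$
\mu_j(\gamma)=\frac{\lambda_j-1}{2(1+\gamma(\lambda_j-1))}.
$$

The kernel of $D_\gamma^{-1}D_\gamma'$ vanishes for $s>t$. Its skew-adjoint part therefore has kernel $\operatorname{sgn}(t-s)Z_\gamma(t,s)$. Lemma 2 and $\int_0^1\mu_j\,d\gamma=\frac12\log\lambda_j$ give $\int_0^1\|U_\gamma'\|\,d\gamma\le\vartheta$. For unit $f$, the curve $\gamma\mapsto U_\gamma f$ thus has length at most $\vartheta\le\pi$ on the unit sphere. Consequently,

$$
\langle f,U_1f\rangle\ge\cos\vartheta\,\|f\|^2\qquad\text{for all }f\in\mathcal H. \tag{12}
$$

**Step 3: an energy identity.** Drop the subscript at $\gamma=1$. Put $z_0=z(0)$, $z_1=z(\tau)$, $r(t)=\psi(t)z(t)$, and $v=Ur$. Then $\|r\|^2=\|v\|^2=\mathcal E$. Integrating the equation for $z$ gives $r=Bz_0-\alpha Lr$, that is,

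$$
Bz_0=(1-\alpha)r+\alpha Rv. \tag{13}
$$

It also gives $z_0-z_1=\alpha Cr$, where $Cf=\int_0^\tau Q^{-1}\psi f\,dt$. For $x\in\mathbb R^p$,

$$
DC^*x=\psi Q^{-1}x+\psi(I-Q^{-1})x=Bx .
$$

Thus $C=B^*(D^*)^{-1}=B^*R^{-1}U$. Using $B^*R^{-1}=Q(\tau)^{-1/2}B^*$ and $BB^*=R^2-I$, we obtain

$$
Q(\tau)^{1/2}(z_0-z_1)=\alpha B^*v,\qquad B(z_0-z_1)=\alpha(R-R^{-1})v .
$$

The second identity and (13) give $B(z_0+z_1)=2(1-\alpha)r+\alpha(R+R^{-1})v$. The left side of (10) is therefore

$$
\alpha\langle B(z_0+z_1),v\rangle=2\alpha(1-\alpha)\langle r,Ur\rangle+\alpha^2\langle(R+R^{-1})v,v\rangle .
$$

Now (10) follows from (12) and $R+R^{-1}\succeq2I$. Finally, $\|R\|=\sqrt{\lambda_1}\ge1$, so (13) gives $(\lambda_p-1)\|z_0\|^2\le\|Bz_0\|^2\le\lambda_1\mathcal E$. $\blacksquare$

## F Proof of the Replay Threshold

This appendix proves Theorem 2. Put $P_k=P(k\tau)$ and $V_k=z(k\tau)^\top P_kz(k\tau)$. On epoch $k$, choose coordinates with $P_k=I$ and apply Proposition 3 to $Q(t)=e^{\beta t}P(k\tau+t)$. The numbers $\lambda_j$ are the eigenvalues of $e^bP_k^{-1}P_{k+1}$. If $\vartheta\le\pi$ and $\alpha+(1-\alpha)\cos\vartheta\ge c>0$, then Proposition 3 and the inequalities $Q(\tau)\preceq\sqrt{\lambda_1}\,Q(\tau)^{1/2}\preceq\lambda_1I$ give

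$$
V_{k+1}\le e^{-b}\Big(\lambda_1-2\alpha c\,\frac{\lambda_p-1}{\sqrt{\lambda_1}}\Big)V_k. \tag{14}
$$

**Part (iii).** By Lemma 1(c), we may take $P$ periodic. Then every $\lambda_j$ equals $e^b$, and $\vartheta=bh_p/\pi<\vartheta_\alpha$. The factor in (14) is $1-2\alpha c\,e^{-b/2}(1-e^{-b})<1$.

**Part (i).** Take $p$ large enough that $b\le\frac12$. Choose coordinates with $\Sigma=I$, and put $a=1-e^{-b}$. Then

$$
P_{k+1}=e^{-b}P_k+\Delta_k,\qquad e^{-b}I\preceq\Delta_k\preceq I.
$$

Up to an error that vanishes as $k\to\infty$, the matrix $aP_k$ is a convex combination of the $\Delta_j$. Hence

$$
\|P_{k+1}-P_k\|=\|\Delta_k-aP_k\|\le a+o(1),\qquad \|P_k^{-1}\|\le ae^b+o(1).
$$

Since $a^2e^b<2b^2$, all $\lambda_j$ lie in $[e^b(1-2b^2),\,e^b(1+2b^2)]$ for large $k$. Using $h_p=\frac12\log p+O(1)$ and the hypothesis on $b$, we get for large $p$

$$
\vartheta\le\frac{h_p}\pi(b+2b^2)\le(1-\xi/2)\vartheta_\alpha .
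$$

Thus (14) holds with a constant $c=c(\alpha,\xi)>0$. Its factor is at most $1-2\alpha cb+O(b^2)$, with an absolute implied constant. This is less than one for large $p$, because $b\le2\pi^2/\log p$. The matrices $P$, $P^{-1}$, and $\Psi$ are bounded, so geometric decay of $V_k$ gives $\Lambda<0$.

**Part (ii).** Fix $\vartheta$ with $\vartheta_\alpha<\vartheta<\min\{\pi,(1+\xi)\vartheta_\alpha\}$. For small $\beta$, let $n=\lfloor e^{\vartheta/\beta}\rfloor$ and take the multisine in dimension $n$ with

$$
\omega_k=k-\tfrac{n+1}2,\qquad k=1,\dots,n.
$$

The frequencies are all integers or all half-integers, so $\phi\phi^\top$ is $2\pi$-periodic.

Substitute $s=i\omega_n+\beta\zeta$ in (8) and divide by $\beta\prod_{k=1}^{n-1}(ik+\beta\zeta)$. The characteristic equation becomes

$$
(1-\alpha)\zeta+\alpha(\zeta+1)\prod_{k=1}^{n-1}\Big(1+\frac{\beta}{ik+\beta\zeta}\Big)=0 .
$$

Uniformly for bounded $\zeta$, the logarithm of the $k$th factor is $-i\beta/k+O(\beta^2/k^2)$. The product therefore tends to $e^{-i\vartheta}$ as $\beta\to0$. The limiting equation has the simple root

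$$
\zeta_0=-\frac{\alpha}{\alpha+(1-\alpha)e^{i\vartheta}},\qquad
\operatorname{Re}\zeta_0=-\frac{\alpha[\alpha+(1-\alpha)\cos\vartheta]}{|\alpha+(1-\alpha)e^{i\vartheta}|^2}>0 .
$$

By Hurwitz's theorem and Proposition 2, this multisine has $\Lambda>0$ for all sufficiently small $\beta$.

Now let $b$ satisfy the hypothesis of (ii). Put $b_0=2\pi\vartheta/\log p$ and $m=\lfloor b/b_0\rfloor\ge1$. Rescale time so that $\tau=2\pi m$. The forgetting rate becomes

$$
\beta=\frac b{2\pi m}\in\Big[\frac{\vartheta}{\log p},\ \frac{2\vartheta}{\log p}\Big).
$$

For large $p$ it is small enough for the preceding argument, and $n\le p$. Extend the multisine by a constant identity block of size $p-n$. The resulting regressor is $\tau$-periodic and PE, and its periodic gain is block diagonal. Lemma 1(c) gives $\Lambda>0$. $\blacksquare$

## G Realization in NODE-CL

This appendix proves Proposition 4. Let $\Psi$ be the given periodic regressor. By Lemma 1(c) in the first case and by Appendix C in the second, every sufficiently close regressor also has $\Lambda>0$.

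**A regressor compatible with admission.** Divide a period into many equal cells. Write the average of $\Psi$ on each cell as a sum of $p$ positive semi-definite matrices of rank at most one. Present each of them, multiplied by $p$, for a fraction $1/p$ of the cell. The resulting step function is bounded by $p\sup\|\Psi\|$ and is arbitrarily close to $\Psi$. It equals $v_kv_k^\top$ on $[kh,(k+1)h)$, for some $h>0$ and a sequence $v_k$ of some period $m$. For small $\varphi>0$, the step function with values

$$
\Psi_k=v_kv_k^\top+\varphi s_kI,\qquad s_k=2-2^{-k},\qquad k\ge0,
$$

therefore has $\Lambda>0$. Since $p\ge2$, the smallest eigenvalue of $\Psi_k$ is $\varphi s_k$, which is strictly increasing in $k$.

**The plant.** Put $T_s=h/2$ and $\gamma_s=T_s^3/3+T_s^5/20$. Choose a smooth map $E:\mathbb R\to\mathbb R^{p\times p}$ with

$$
E(3j+s)=\gamma_s^{-1/2}(v_jv_j^\top+\varphi sI)^{1/2}\qquad(0\le j<m,\ 1\le s\le2).
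$$

For $x=(c,y)\in\mathbb R\times\mathbb R^p$, define $\Phi(x,\theta)=(0,E(c)\theta)$. Let $c(t)$ be smooth and bounded, with bounded first and second derivatives, and equal to $c_k=3(k\bmod m)+s_k$ on $[kh-T_s,kh]$. The bounded input $u=(\ddot c,-E(c)\theta^*)$ produces the bounded trajectory $x=(c,0)$. The algorithm is activated at time $0$ with the segment $[-T_s,0]$.

**The algorithm.** On the candidate segment $[kh-T_s,kh]$, the rollout reproduces $c$ exactly. After an elapsed time $\sigma$, its only nonzero sensitivities are $\frac12\sigma^2E(c_k)$ for $y$ and $\sigma E(c_k)$ for $\dot y$. They do not depend on $\hat\theta$, and the rollout error is exactly $-S\tilde\theta$. This segment thus has Gauss–Newton matrix $\Psi_k$ and negative gradient $\Psi_k\tilde\theta$. The smallest singular value of its terminal sensitivity is a fixed multiple of $\sqrt{s_k}$, so every candidate is admitted. Hence NODE-CL runs (1) with regressor $\Psi_k$ on $[kh,(k+1)h)$ and with $\eta=0$.

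Fix an integer $j\ge0$. The difference of any two estimates that stay in $\Theta$ for all $t\ge j$ is a bounded solution of (3). Since $\Lambda>0$, the values of such estimates at time $j$ lie in a proper affine subspace. The flow of (1) from time $0$ to time $j$ is bi-Lipschitz on the invariant ball, so the corresponding initial estimates form a null set. Taking the union over $j$ proves the claim. $\blacksquare$
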